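# Markov Model for the Stochastic Double Bracket Flow in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the flow $\dot H=[H,[H,\pi(H)]]$ on real symmetric $n$-by-$n$ matrices, which has $n!$ stable equilibria, under an isotropic noise of size $\epsilon$. Suppose the eigenvalue gaps lie in $[1,\Gamma]$ and $\epsilon^2\log n\le c(\Gamma)$. We prove that the $n!$ lowest eigenvalues of the generator are separated from the others, and that they agree with those of an explicit Markov chain of simple transpositions up to a factor $\exp O(\epsilon\log^{3/2}(n/\epsilon))$. In particular, the relaxation time is polynomial in $n$ when $\epsilon^2=c/\log n$. For the spectrum $\{1,\dots,n\}$, it is asymptotic to $4\pi^{-2}n^2e^{1/(4\epsilon^2)}$ as $n\to\infty$ with $\epsilon\log^{3/2}n\to0$. For the same spectrum, we prove that the much stronger noise $\epsilon^2=\theta n$, with fixed $0<\theta<1/6$, makes the relaxation time exponential in $n$.

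## I. Introduction

A stochastic gradient algorithm on a landscape with many local maxima is usually pictured as a Markov chain on those maxima. The picture is of most use when the maxima are too many to enumerate. This is also where it is hard to justify, because classical small noise theory fixes the dimension first.

Brockett [2] proposed Markov models of this kind. Chen [1] examined a prototype, the gradient flow of the sum of the squared diagonal entries of an isospectral matrix. He showed that two of its $n!$ regions of attraction are adjacent exactly when they are related by a simple transposition. He then argued heuristically that only adjacent transitions matter, and suggested an optimal control approximation of their probabilities. This leaves open whether the model is correct, what its rates are, and how the speed of the process depends on $n$ and on the noise.

In this paper, we prove the Markov model and compute its rates, for eigenvalue gaps of comparable size. The comparison holds for $\epsilon^2\le c/\log n$, and is asymptotically exact when $\epsilon\log^{3/2}n\to0$. The order $1/\log n$ is the largest at which the process stays near the diagonal matrices, and it is large enough to give polynomial relaxation. For equally spaced eigenvalues, we also show that a far stronger noise slows the process down exponentially. So an annealer can be much slower when hot than when cold. We do not treat the intermediate range $c/\log n<\epsilon^2=o(n)$.

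In fixed dimension, sharp rates of Eyring–Kramers type were proved in [3], and wells of equal depth were treated in [4]. Versions uniform in the dimension are known for models with two wells [5], [6]. Recent mixing results on manifolds concern potentials with a single optimum modulo a connected symmetry group [7] and spiked matrix models [8]. Here the number of wells is $n!$. Moreover, the off-diagonal part of a typical matrix has rows of length about $\epsilon\sqrt n$, which can be far larger than the eigenvalue gaps.

Our first step is the Hubbard–Stratonovich transformation (see [9] for its use in functional inequalities). In our setting it identifies the steady state with the eigenbasis of a Gaussian matrix weighted by an inverse Vandermonde determinant. Adjacent transitions become collisions of two eigenvalues of that matrix. The error function profile of our test functions comes from [3].

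The paper is organized as follows. Section II states the results, and Section III constructs the matrix model. Section IV shows that slowly varying functions are determined by their averages near the stable equilibria. Section V computes the transition rates, and Section VI applies them to the spectrum and the sample paths. Section VII treats strong noise.

## II. The Markov model and the main theorems

In this section, we fix the terminology and state the results.

Let $n\ge3$ and $\Lambda=\mathrm{diag}(\lambda_1<\dots<\lambda_n)$. The **isospectral manifold** consists of the matrices $H=O\Lambda O^T$ with $O$ orthogonal. We denote the rows of $O$ by $r_1,\dots,r_n$, viewed as column vectors. Put $d_i=H_{ii}=\langle r_i,\Lambda r_i\rangle$, $\pi(H)=\mathrm{diag}(d)$ and $\Psi=\frac12|d|^2$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm. With $\Omega_{ij}=e_ie_j^T-e_je_i^T$, the stochastic flow of [1] is, in Stratonovich form,
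$$dH=[H,[H,\pi(H)]]\,dt+\epsilon\sum_{i<j}[\Omega_{ij},H]\circ dw_{ij}.$$

Let $X_{ij}$ be the vector field generating $O\mapsto e^{t\Omega_{ij}}O$. If $S=OBO^T$ with $B$ a fixed symmetric matrix, then
$$X_{ij}S_{ii}=-X_{ij}S_{jj}=2S_{ij},\qquad X_{ij}S_{ij}=S_{jj}-S_{ii}.\tag{1}$$
The drift equals $\sum_{i<j}H_{ij}(d_i-d_j)X_{ij}$, so the generator is
$$L=\tfrac12\sum_{i<j}\big(\epsilon^2X_{ij}^2+(X_{ij}\Psi)X_{ij}\big).$$
In this normalization the **steady state** is $\mu\propto e^{\beta\Psi}dO$, where $\beta=\epsilon^{-2}$. The Dirichlet form is
$$\mathcal E(f)=\tfrac{\epsilon^2}2\|\nabla f\|^2,\qquad|\nabla f|^2=\sum_{i<j}(X_{ij}f)^2,$$
where $\|\cdot\|$ is the norm of $L^2(\mu)$. Let $0=\gamma_0<\gamma_1\le\cdots$ be the eigenvalues of $-L$ on the isospectral manifold. The **relaxation time** is $1/\gamma_1$.

For $b\in\mathbb R^n$ with distinct entries, let $\sigma(b)\in S_n$ be the permutation with $b_{\sigma(1)}<\dots<b_{\sigma(n)}$. We call $\sigma(d)$ the **label** of $H$. Give $S_n$ the uniform probability measure. By symmetry, $JF=F(\sigma(d))$ defines an isometry $J:L^2(S_n)\to L^2(\mu)$.

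Put $\delta_k=\lambda_{k+1}-\lambda_k$, $m_k=(\lambda_k+\lambda_{k+1})/2$, and
$$q_k=\frac{\delta_k^2}{\pi}\,\Pi_k\,e^{-\beta\delta_k^2/4},\qquad\Pi_k=\prod_{l\ne k,k+1}\Big(1-\frac{\delta_k^2}{4(\lambda_l-m_k)^2}\Big)^{1/2}.$$
The **Markov model** jumps from $\sigma$ to $\sigma\tau_k$ at rate $q_k$, where $\tau_k=(k,k+1)$. Writing $\partial_kF(\sigma)=F(\sigma\tau_k)-F(\sigma)$, its generator and Dirichlet form are
$$\hat L=\sum_kq_k\partial_k,\qquad\hat{\mathcal E}(F)=\tfrac12\sum_kq_k\|\partial_kF\|^2.$$
Let $0=\hat\gamma_0<\hat\gamma_1\le\cdots$ be the eigenvalues of $-\hat L$. Finally, set
$$N=n/\epsilon,\qquad\ell=\log N,\qquad\kappa=\epsilon\sqrt\ell,\qquad\eta=\beta\kappa^3=\epsilon\ell^{3/2}.$$

**Theorem 1 (Markov model).** *For every $\Gamma\ge1$ there are $c,C>0$ such that, if $1\le\delta_k\le\Gamma$ for all $k$ and $\epsilon^2\log n\le c$, then*
$$e^{-C\eta}\hat\gamma_j\le\gamma_j\le e^{C\eta}\hat\gamma_j\qquad(0\le j<n!).$$
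*Moreover, $\gamma_{n!-1}\le e^{-\beta/5}$ and $\gamma_{n!}\ge N^{-104}\ge e^{-\beta/10}$.*

**Corollary 2.** *Fix $\Gamma$ and assume the hypotheses of Theorem 1.*

*(a) As $\eta\to0$, uniformly in $n$ and $\Lambda$,*
$$\sup_{t\ge N^{105}}\big\|e^{tL}-Je^{t\hat L}J^*\big\|_{\rm op}\to0.$$
*In particular, in the steady state the transition probabilities of the label over these times differ from those of the Markov model by a uniform $o(1)$.*

*(b) If $\epsilon^2=b/\log n$ with fixed $0<b\le c$, then $1/\gamma_1\le n^{3+\Gamma^2/(4b)}$ for large $n$.*

*(c) If $\lambda_k=k$, $n\to\infty$ and $\epsilon\log^{3/2}n\to0$, then $1/\gamma_1\sim4\pi^{-2}n^2e^{1/(4\epsilon^2)}$.*

The time $N^{105}$ in (a) is negligible compared with the mean holding time $1/\sum q_k$.

**Theorem 3 (Strong noise).** *Let $\lambda_k=k$ and $\epsilon^2=\theta n$, with fixed $0<\theta<1/6$. There is $c(\theta)>0$ such that $1/\gamma_1\ge e^{c(\theta)n}$ for large $n$.*

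In Sections III–VI we assume the hypotheses of Theorem 1. The constants $C$ and $O(\cdot)$ depend only on $\Gamma$. We choose $c$ last, so that $\kappa$ is as small and $N$ as large as needed. Note that $N^{-1}\le\epsilon\le\kappa\le\eta$, that $N=e^{\beta\kappa^2}$, and that $1/C\le\Pi_k\le1$.

## III. A Gaussian matrix model for the steady state

In this section, we represent $\mu$ in a Euclidean space and compare it there with a log-concave law.

Let $O$ have law $\mu$, and let $a=d+\epsilon g$ with $g$ an independent standard Gaussian vector. Write $\mathbb P$ and $\mathbb E$ for the joint law and its expectation, and define
$$A=\sum_ia_ir_ir_i^T.$$
Since $\mathrm{tr}(A\Lambda)=\langle a,d\rangle$ and $|A|=|a|$,
$$d\mathbb P\propto e^{\beta\langle a,d\rangle-\beta|a|^2/2}\,da\,dO\propto e^{-\beta|A-\Lambda|^2/2}\,da\,dO.\tag{2}$$
Let $\alpha_1\le\dots\le\alpha_n$ be the eigenvalues of $A$. By the Weyl integration formula, the law of $A$ is
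$$dP\propto e^{-\beta|A-\Lambda|^2/2-U(A)}dA,\qquad U=\sum_{i<j}\log(\alpha_j-\alpha_i).$$
Given $A$, the order and the signs of the rows are uniformly distributed.

Let $T_k$ be diagonal with entries $(1+|l-k|)^{1/2}$, $l=1,\dots,n$. We define a **weighted norm** and its balls by
$$\|G\|_*=\max_k\|T_k^{-1}GT_k^{-1}\|_{\rm op}\le\|G\|_{\rm op},\qquad\mathcal K_\rho=\{A:\|A-\Lambda\|_*\le\rho\}.$$
For a plane $V$ with orthogonal projection $\Pi_V$, let
$$B_V=\Pi_VB\Pi_V-\tfrac12\mathrm{tr}(\Pi_VB)\,\Pi_V$$
be the **traceless compression** of $B$. The map $B\mapsto B_V$ is an orthogonal projection.

**Lemma 4.** *Let $A=\Lambda+G\in\mathcal K_\rho$ with $\rho\le1/8$. Then $|\alpha_k-\lambda_k|\le\rho$, and the unit eigenvectors $v_k$ with $\langle v_k,e_k\rangle\ge0$ satisfy*
$$|T_k(v_k-e_k)|\le C\rho,\qquad\langle v_k,\Lambda v_k\rangle=\lambda_k+O(\rho^2).$$
*If $V=\mathrm{span}(v_k,v_{k+1})$ and $R_k(A)=|\Lambda_V|/\sqrt2$, then $R_k^2=\delta_k^2/4+Q_k(G)+O(\rho^3)$, where*
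$$Q_k(G)=\frac{\delta_k}2\sum_{l\ne k,k+1}\Big(\frac{G_{k+1,l}^2}{\lambda_l-\lambda_{k+1}}-\frac{G_{kl}^2}{\lambda_l-\lambda_k}\Big)=O(\rho^2).$$

*Proof.* We have $-\rho T_k^2\le G\le\rho T_k^2$, and the $k$-th eigenvalue of $\Lambda\pm\rho T_k^2$ is $\lambda_k\pm\rho$. This gives the first claim.

For $l\ne k$, we have $(\alpha_k-\lambda_l)(v_k)_l=(Gv_k)_l$ and $|\alpha_k-\lambda_l|\ge(1+|l-k|)/4$. So the component $w$ of $v_k$ orthogonal to $e_k$ satisfies $|T_kw|\le4\rho(1+|T_kw|)$, whence $|T_kw|\le8\rho$. Substituting back gives $w_l=G_{lk}/(\lambda_k-\lambda_l)+w_l'$ with $|T_kw'|\le C\rho^2$. Therefore
$$\langle v_k,\Lambda v_k\rangle=\lambda_k+\sum_{l\ne k}\frac{G_{kl}^2}{\lambda_l-\lambda_k}+O(\rho^3).$$
The absolute values of the terms sum to $O(\rho^2)$, because $|T_k^{-1}Ge_k|\le\rho$. Also
$$\langle v_k,\Lambda v_{k+1}\rangle=-\langle v_k,Gv_{k+1}\rangle=-G_{k,k+1}+O(\rho^2).$$
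Now $R_k^2$ is the square of this entry plus the square of half the difference of the two diagonal entries. The terms $G_{k,k+1}^2$ cancel, and the formula follows. ∎

Let $G_0$ be the symmetric Gaussian matrix with density proportional to $e^{-\beta|G|^2/2}$. One-dimensional Gaussian integrals give
$$Ee^{-\beta Q_k(G_0)}=\Pi_k,\qquad Ee^{-2\beta Q_k(G_0)}=1.\tag{3}$$

We now remove the singularity of $U$. Let $u_m(x)=\log x$ for $x\ge m/2$, continued by its tangent line for $x<m/2$. Thus $u_m'(x)=1/\max(x,m/2)$. Put
$$\tilde U=\sum_{i<j}u_{j-i}(\alpha_j-\alpha_i)\ge U,$$
and define $\tilde P$ like $P$, with $\tilde U$ in place of $U$. Then
$$dP=\zeta e^{\tilde U-U}d\tilde P\quad\text{with }\zeta\le1,\qquad\tilde U=U\ \text{ if }\max_k|\alpha_k-\lambda_k|\le\tfrac14.\tag{4}$$
Let $D(A)$ be the Frobenius distance from $A$ to $\mathcal K_{7\kappa}$.

**Lemma 5.** *(a) The law $\tilde P$, conditioned on any convex set of positive measure, satisfies $\mathrm{Var}(h)\le2\epsilon^2E|\nabla_Ah|^2$.*

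*(b) There is a coupling of $A\sim\tilde P$ with $G_0$ such that $\|A-\Lambda-G_0\|_{\rm op}\le8\kappa^2$.*

*(c) For $t\ge0$, $\tilde P(D>t)\le e^{-\beta t^2/2}$. Hence $\tilde P(\mathcal K_\rho^c)\le e^{-\beta\rho^2/8}$ for $\rho\ge14\kappa$.*

*Proof.* (a) Since $u_m''\ge-4/m^2$, the Hessian of $\tilde U$ in the ordered variables $\alpha$ is at least $-8\pi^2/3>-28$.

Put $s=\alpha_{k+1}-\alpha_k$. The difference $\partial\tilde U/\partial\alpha_{k+1}-\partial\tilde U/\partial\alpha_k$ equals $2u_1'(s)\ge4-8s$ plus two sums over $m\ge1$. Their terms have the form
$$u_{m+1}'(x+s)-u_m'(x)\ge\frac2{m+1}-\frac2m-\frac{4s}{(m+1)^2}.$$
So the difference is at least $-14s$. Thus $\phi=\tilde U+14|\alpha|^2$ is convex on ordered vectors, and its gradient has increasing entries.

As in Davis's theorem [10], it follows that $\phi$ is convex in $A$. Indeed, let $Z$ have the eigenvectors of $A$ and the eigenvalues $\nabla\phi(\alpha)$. The trace inequality $\mathrm{tr}(ZA')\le\langle\nabla\phi(\alpha),\alpha'\rangle$ shows that $Z$ is a subgradient at $A$. So $\tilde P$ is $(\beta-28)$-strongly log-concave, and (a) is the Brascamp–Lieb inequality [11].

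(b) We have $\|\nabla\tilde U\|_{\rm op}\le4(1+\log n)\le8\ell$ almost everywhere. Take a stationary solution of $dG=-(\beta G+\nabla\tilde U(\Lambda+G))dt+\sqrt2\,dW$. By variation of constants, $G$ is a stationary Ornstein–Uhlenbeck process plus a term of operator norm at most $8\ell/\beta$.

(c) Chevet's inequality gives $E\|T_k^{-1}G_0T_k^{-1}\|_{\rm op}\le2\epsilon|T_k^{-1}|\le4\kappa$. By Gaussian concentration and a union bound, $\|G_0\|_*\le6\kappa$ with probability at least $1/2$. Apply Gaussian isoperimetry to this event and use (b). ∎

From now on, $\rho_0=200\kappa$.

## IV. Localization near the stable equilibria

In this section, we show that no slow mode is supported away from the diagonal matrices.

For a probability measure $e^\Phi dO$ and a Lipschitz vector field $v=\sum v_{ij}X_{ij}$, put $\mathrm{div}\,v=\sum(X_{ij}v_{ij}+v_{ij}X_{ij}\Phi)$. Integration by parts in that measure gives
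$$\Big|\int f^2\,\mathrm{div}\,v\Big|\le2\sup|v|\int|f||\nabla f|.\tag{5}$$

**Lemma 6.** *Every smooth $f$ satisfies $\mathbb E[f^2;A\notin\mathcal K_{\rho_0}]\le N^{-20}\|f\|^2+N^{100}\|\nabla f\|^2$.*

*Proof.* We may assume $\|f\|=1$ and $\|\nabla f\|\le N^{-50}$. Put $\nu=f^2\mathbb P$.

*1. The entries are small.* Fix $i\ne j$, and let $x=(d_j-d_i)/2$ and $y=H_{ij}$. Then $X_{ij}x=-2y$, $X_{ij}y=2x$ and $X_{ij}\Psi=-4xy$. Let $w=\min(1,N^{-50}e^{\beta y^2/2})$. With respect to $\mu$,
$$\mathrm{div}(-xywX_{ij})\ge w\,[2y^2+2x^2(\beta y^2-1)]\ge200\kappa^2\,1_{|y|\ge10\kappa}-\Gamma^2n^2N^{-50}.$$
By (5), $\nu(|y|\ge10\kappa)\le\Gamma^2N^{-48}$. The vector $a-d$ remains Gaussian under $\nu$. So the event $\mathcal A$, that all entries of $H-\mathrm{diag}(a)$ are at most $10\kappa$ in absolute value, has $\nu(\mathcal A^c)\le N^{-45}$.

*2. Each row selects one eigenvalue.* Condition on $a$, so that the reference measure is proportional to $e^{\beta\langle a,d\rangle}dO$. Let $M$ be the largest number of entries of $a$ in a closed interval of length one, and let $\Delta=M/100$. Fix $i$ and put
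$$S=\frac{H-a_i}{(H-a_i)^2+\Delta^2},\qquad p=\big((H-a_i)S\big)_{ii}=\sum_lO_{il}^2\frac{(\lambda_l-a_i)^2}{(\lambda_l-a_i)^2+\Delta^2}.$$
Then $\|S\|_{\rm op}\le50/M$ and $|\nabla p|\le2$. Let $\sum'$ run over the $j$ with $|a_j-a_i|>1$, and put $v=\sum'S_{ij}X_{ij}/(a_i-a_j)$. Then $|v|\le50$, and by (1)
$$\mathrm{div}\,v=2\beta\sum{}'H_{ij}S_{ij}+\sum{}'\frac{S_{jj}-S_{ii}}{a_i-a_j}.$$
The last sum is $O(\ell)$, since $\sum'|a_i-a_j|^{-1}\le4M\ell$. At most $2M$ indices are omitted from $\sum'$. So on $\mathcal A$, the Cauchy–Schwarz inequality gives $\sum'H_{ij}S_{ij}=p+O(\kappa)$.

Now take $w=\min(1,N^{600(p-1/10)})$. On $\mathcal A$,
$$\mathrm{div}(wv)\ge2\beta w\big(p-\tfrac1{20}\big)\ge\tfrac\beta{10}\big(1_{p\ge1/10}-N^{-30}\big),$$
and $|\mathrm{div}(wv)|\le N^3$ everywhere. Apply (5), integrate over $a$, and sum over $i$. Outside a set of $\nu$-measure $N^{-25}$, we get $p<1/10$ for every $i$.

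In that case, each row puts at least $4/5$ of its weights $O_{il}^2$ on eigenvalues within $\Delta$ of $a_i$. Each column has total weight one. Counting the weight of the $M$ rows in a fullest interval gives $4M/5\le2+2\Delta$, so $M\le2$ and $\Delta\le1/50$. Each row therefore selects a single eigenvalue, and distinct rows select distinct ones. Hence $\max_k|\alpha_k-\lambda_k|\le1/50$.

*3. The weighted norm is small.* Let $\chi(A)\in[0,1]$ be a $5$-Lipschitz function that equals $1$ when $\max|\alpha_k-\lambda_k|\le1/50$ and $0$ when this maximum is at least $1/4$. On its support, every local branch $O(A)$ satisfies
$$|\nabla_Af|^2=\sum_{i<j}\frac{(X_{ij}f)^2}{2(a_i-a_j)^2}\le2|\nabla f|^2.\tag{6}$$
Put $h=\chi\,\mathbb E[f^2|A]^{1/2}$. By (4) and step 2, $\zeta\int h^2d\tilde P\le1$ and $\zeta\int|\nabla_Ah|^2d\tilde P\le CN^{-25}$. The lemma now follows from Lemma 5(a), (c) and
$$\int_{\mathcal K_{\rho_0}^c}h^2d\tilde P\le2\,\mathrm{Var}_{\tilde P}(h)+2\tilde P(\mathcal K_{\rho_0}^c)\int h^2d\tilde P.\qquad∎$$

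Taking $f=1$ gives $P(\mathcal K_{\rho_0}^c)\le N^{-20}$ and $\zeta\ge1-N^{-20}$.

When $A\in\mathcal K_{2\rho_0}$, Lemma 4 gives $\sigma(a)=\sigma(d)$. We define the **well average** of $f$ by
$$\bar f(\sigma)=\mathbb E[f\mid A\in\mathcal K_{2\rho_0},\ \sigma(a)=\sigma].$$

**Lemma 7.** *Every smooth function $f$ of $H$ satisfies*
$$\mathbb E[(f-J\bar f)^2;A\in\mathcal K_{2\rho_0}]\le8\mathcal E(f),\tag{7}$$
$$\|f-J\bar f\|^2\le N^{-18}\|f\|^2+N^{103}\mathcal E(f).\tag{8}$$

*Proof.* Fix $\sigma$. On $\mathcal K_{2\rho_0}$, the choice $r_{\sigma(k)}=v_k(A)$ is a smooth branch. Changing the signs of its rows has the same effect on $H$ as conjugating $A$ by a diagonal sign matrix, which preserves $P$ and $\mathcal K_{2\rho_0}$. So this single branch produces the correct conditional law of $H$. Now (7) follows from (4), Lemma 5(a) and (6).

For (8), use Lemma 6 on the complement. The label is uniform given $A$, so $\mathbb E[(J\bar f)^2;A\notin\mathcal K_{2\rho_0}]\le N^{-20}\|\bar f\|^2\le2N^{-20}\|f\|^2$. ∎

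## V. Transitions between adjacent neighbors

In this section, we compare $\mathcal E$ with $\hat{\mathcal E}$ in both directions.

### 1. Computing the rates

Fix $i<j$. Let $z$ record $\det O$, the mean $\bar a=(a_i+a_j)/2$, and all $r_l,a_l$ with $l\ne i,j$. It determines the plane $V=\mathrm{span}(r_i,r_j)$ and the number $R=|\Lambda_V|/\sqrt2$. The remaining variables are $t=(a_j-a_i)/2$ and an angle $\varphi$, for which
$$X_{ij}=\partial_\varphi,\qquad x=(d_j-d_i)/2=R\cos2\varphi,\qquad y=H_{ij}=R\sin2\varphi.$$
Given $z$, the variable $t-x$ is Gaussian with mean zero and variance $\epsilon^2/2$, and is independent of $\varphi$. The angle has density $e^{-\beta y^2}/Z$ on $[0,2\pi)$. By Laplace's method,
$$Z=\frac{2\sqrt\pi\,\epsilon}R\,(1+O(\epsilon^2))\qquad(R\ge1/4).\tag{9}$$

The matrix $A^*=A-A_V+\Lambda_V$ depends only on $z$, and $|A-A^*|^2=2(t-x)^2+2y^2$. For $\rho\le1/8$, let $\mathcal Z_{ijk}(\rho)$ be the event that $A^*\in\mathcal K_\rho$ and that $V$ is spanned by its $k$-th and $(k+1)$-th eigenvectors. On this event $|2R-\delta_k|\le2\rho$, and
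$$\mathbb P(|A-A^*|>4\kappa\mid z)\le N^{-2}.\tag{10}$$
As $\varphi$ passes through the multiples of $\pi/2$, the label alternates between two adjacent values $\sigma_z$ and $\sigma_z\tau_k$. We put
$$\omega=\omega(R)=\frac{4R^2}\pi e^{-\beta R^2}.$$

**Lemma 8.** *There is $\rho_1=\rho_1(\Gamma)\in(0,1/32)$ such that*
$$\sum_{i<j}\mathbb E[\omega;\mathcal Z_{ijk}(\rho_0)]=e^{O(\eta)}q_k,\qquad\sum_{i<j}\mathbb E[\omega;\mathcal Z_{ijk}(\rho_1)\setminus\mathcal Z_{ijk}(\rho_0)]\le N^{-200}q_k.$$

*Proof.* Suppose $\mathcal Z_{ijk}(\rho_1)$ holds and $|A-A^*|\le4\kappa$. Then $a_i,a_j$ have ranks $k,k+1$, which determines the pair, and $R=R_k(A)$. By (10), the two sums are therefore at most $1+2N^{-2}$ times the integrals of $\omega(R_k)\,dP$ over $\mathcal K_{2\rho_0}$ and over $\mathcal K_{2\rho_1}\setminus\mathcal K_{\rho_0/2}$, respectively.

Conversely, suppose $A\in\mathcal K_{\rho_0/5}$ and $a_i,a_j$ have these ranks. Lemma 4 gives $|A-A^*|=|(A-\Lambda)_V|\le4\rho_0/5$, so $\mathcal Z_{ijk}(\rho_0)$ holds. Thus the first sum is at least the integral over $\mathcal K_{\rho_0/5}$.

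On all these sets $dP=\zeta\,d\tilde P$. Use the coupling of Lemma 5(b). If $A\in\mathcal K_\rho$ with $\kappa\le\rho\le1/8$, then $Q_k(A-\Lambda)=Q_k(G_0)+O(\rho\kappa^2)$. By Lemma 4,
$$\omega(R_k)=\frac{q_k}{\Pi_k}\exp\big(-\beta Q_k(G_0)+O(\beta\rho^3)\big).$$
By (3), Lemma 5(c) and the Cauchy–Schwarz inequality,
$$E[e^{-\beta Q_k(G_0)};A\notin\mathcal K_\rho]\le e^{-\beta\rho^2/16}\qquad(\rho\ge14\kappa).$$
Together with (3), this proves the first claim.

For the second claim, a shell $\mathcal K_{2\rho}\setminus\mathcal K_\rho$ contributes at most $Cq_ke^{C\beta\rho^3-\beta\rho^2/16}$. If $\rho_1$ is small, this is at most $Cq_ke^{-\beta\rho^2/32}$ for $\rho\le2\rho_1$. Sum over $\rho=100\kappa,200\kappa,400\kappa,\dots$ ∎

The law $\mathbb P$ is invariant under permutations of the rows. So Lemma 8 gives, for every $F$,
$$\sum_k\sum_{i<j}\mathbb E\Big[\frac\omega2\,(\partial_kF(\sigma_z))^2;\mathcal Z_{ijk}(\rho_0)\Big]=e^{O(\eta)}\hat{\mathcal E}(F).\tag{11}$$

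### 2. Bounding the energy from below

**Lemma 9.** *Every smooth function $f$ of $H$ satisfies $\hat{\mathcal E}(\bar f)\le e^{C\eta}\mathcal E(f)$.*

*Proof.* Fix $z\in\mathcal Z_{ijk}(\rho_0)$. For $p\in\mathbb Z/4$, let $B_p$ be the event that $|A-A^*|\le4\kappa$ and $|\varphi-p\pi/2|<\pi/4$. Let $\sigma_p$ be the label on $B_p$, and put $f_p=\mathbb E[f|z,B_p]$.

If $\varphi_0$ has the law of $\varphi$ given $B_0$, then $\varphi_0+p\pi/2$ has its law given $B_p$. Let $\psi_p(\varphi)$ be the probability that $\varphi$ lies on the arc from $\varphi_0+p\pi/2$ to $\varphi_0+(p+1)\pi/2$. Then
$$f_{p+1}-f_p=\int\psi_p\,\partial_\varphi f\,d\varphi,\qquad\sum_p\psi_p=1,\qquad\int\psi_pe^{\beta y^2}d\varphi=\tfrac14e^{\beta R^2}Z.$$
The last identity holds because $y^2=R^2-x^2$ has period $\pi/2$. The Cauchy–Schwarz inequality and (9) give
$$\frac\omega8\sum_p(f_{p+1}-f_p)^2\le(1+C\epsilon^2)\,\frac{\epsilon^2}2\,\mathbb E[(X_{ij}f)^2|z].$$
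Integrate over $\mathcal Z_{ijk}(\rho_0)$ and sum over $i,j,k$. For fixed $i,j$ these events are disjoint, so the right side sums to at most $(1+C\epsilon^2)\mathcal E(f)$. If each $f_p$ is replaced by $\bar f(\sigma_p)$, the left side sums to (11) with $F=\bar f$.

It remains to bound the cost of this replacement. By Jensen's inequality and (10),
$$(f_p-\bar f(\sigma_p))^2\le8\,\mathbb E[(f-J\bar f)^2;B_p\mid z].$$
For fixed $k$, the events $\mathcal Z_{ijk}(\rho_0)\cap B_p$ are disjoint and imply $A\in\mathcal K_{2\rho_0}$. Also $\omega\le e^{-\beta/5}$ on them. By (7), the weighted sum of the squared errors is at most $Cne^{-\beta/5}\mathcal E(f)\le\eta^2\mathcal E(f)$. Minkowski's inequality completes the proof. ∎

### 3. Bounding the energy from above

Let $\mathcal C_k$ be the event that the $k$-th and $(k+1)$-th smallest entries of $d$ differ by at most $10\kappa$. Let $\mathcal G$ be the event that $\max_l|a_l-d_l|\le4\kappa$ and all gaps of $a$ are at least $N^{-4}$. Then $\mathbb P(\mathcal G|O)\ge1-N^{-1}$ for every $O$.

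The next lemma says that crossings away from the circles of Section V.1 are negligible, even on the scale $q_k$.

**Lemma 10.** $\mathbb P\big((\mathcal G\cap\mathcal C_k)\setminus\bigcup_{i<j}\mathcal Z_{ijk}(\rho_0)\big)\le N^{-10}q_k$.

*Proof.* Let $A_0\in\mathcal K_{7\kappa}$ be nearest to $A$, with eigenvalues $\lambda^0_l$ and eigenvectors $v_l$. Let $s=s(\Gamma)>0$ be a small constant. We distinguish two cases.

*Case 1: $D^2>\delta_k^2/2+s$.* By the Hoffman–Wielandt inequality, the numbers $t_l=|\alpha_l-\lambda_l^0|$ satisfy $\sum t_l^2\le D^2$. A pair $l<m$ contributes to $\tilde U-U$ only if $\alpha_m-\alpha_l<(m-l)/2$, which forces $\max(t_l,t_m)\ge(m-l)/8$. There are at most $\sum2\lfloor8t_l\rfloor\le128D^2$ such pairs. On $\mathcal G$, each contributes at most $5\ell$.

So $dP/d\tilde P\le e^{640\ell D^2}$ there. By Lemma 5(c), this case has probability at most
$$2\exp\big(-(\beta/2-640\ell)(\delta_k^2/2+s)\big)\le N^{-11}q_k.$$

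*Case 2: $D^2\le\delta_k^2/2+s$.* Let $a_i,a_j$ have ranks $k,k+1$. On $\mathcal G\cap\mathcal C_k$ we have $|a_i-a_j|\le18\kappa$ and $|x|\le13\kappa$. We claim that $\mathcal Z_{ijk}(\rho_1)$ holds.

Let $\alpha^\circ$ be the ordered spectrum of $A-A_V$, so that $\alpha^\circ_k=\alpha^\circ_{k+1}=\bar a$. Put $Y=A-A_V-A_0$. Then $|Y|^2\le\delta_k^2/2+2s$. The squared inner products of two orthonormal bases form a doubly stochastic matrix. By Birkhoff's theorem, $|Y|^2$ is therefore an average of the costs $\sum_m(\alpha^\circ_m-\lambda^0_{\sigma(m)})^2$ of permutations $\sigma$.

The identity has the least cost, and its terms $m=k,k+1$ alone give at least $\delta_k^2/2-s$. Hence $\bar a=m_k+O(\sqrt s)$, and $\alpha^\circ_l=\lambda_l+O(\sqrt s)$ for $l\ne k,k+1$.

A permutation other than the identity and $\tau_k$ has a descent at some position $m\ne k$, possibly after a cost-free exchange of positions $k,k+1$. Undoing that descent saves at least $1/2$. So such permutations have total weight at most $6s$, and $|\Pi_Vv_l|^2\ge1-6s$ for $l=k,k+1$.

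Since $\Pi_VYv_l=(\bar a-\lambda^0_l)\Pi_Vv_l$, it follows that
$$Y_V=\tfrac{\delta_k}2\big(v_kv_k^T-v_{k+1}v_{k+1}^T\big)+O(\sqrt s).$$
Thus $|Y-Y_V|^2=|Y|^2-|Y_V|^2\le C\sqrt s$.

Put $G=A_0-\Lambda$. A unit vector $r\in V$ satisfies $(\bar a-\Lambda)r=(Y+G)r$, and $|\bar a-\lambda_l|\ge(1+|l-k|)/8$ for all $l$. So $|T_kr|\le8|Y|+56\kappa|T_kr|$. This gives $|T_kr|\le C$, and hence $|G_V|\le C\kappa$. Since $\Lambda_V=-Y_V-G_V$,
$$A^*-\Lambda=(Y-Y_V)+(G-G_V).$$
For small $s$ this puts $A^*$ in $\mathcal K_{\rho_1}$. Its eigenvalues on $V$ are $\bar a\pm R=m_k\pm\delta_k/2+O(\sqrt s)$, which proves the claim.

Finally, on $\mathcal Z_{ijk}(\rho_1)$ we have
$$\mathbb P(|x|\le13\kappa\mid z)\le2\pi N^{169}e^{-\beta R^2}/Z\le N^{171}\omega.$$
By Lemma 8, Case 2 contributes at most $N^{-29}q_k$. ∎

**Lemma 11.** *There is a linear map $F\mapsto f_F$ from $L^2(S_n)$ to Lipschitz functions of $H$ such that*
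$$\|f_F-JF\|\le2N^{-10}\|F\|,\qquad\mathcal E(f_F)\le e^{C\eta}\hat{\mathcal E}(F).$$

*Proof.* The gradient of $d_j-d_i$ involves two entire rows of $H$ and is too large, so we first modify $d$. Let $\chi$ be piecewise linear, equal to $0$ below $0.35$ and to $1$ above $0.4$. Let $[\,\cdot\,]_\kappa$ denote truncation to $[-\kappa,\kappa]$. Put
$$h_{ik}=m_k+\tfrac{\delta_k}2(O_{i,k+1}^2-O_{ik}^2),\qquad b_i=d_i+\sum_k\chi\big(\min(O_{ik}^2,O_{i,k+1}^2)\big)\,[h_{ik}-d_i]_\kappa.$$
At most one term of the sum is nonzero. So $|b_i-d_i|\le\kappa$ and $|\nabla b_i|\le Cn$.

Let $\xi_1,\dots,\xi_n$ be independent centered Gaussians of variance $\epsilon^2$, each conditioned on $|\xi_i|\le4\kappa$. Define
$$f_F=E_\xi F(\sigma(b+\xi)).$$
By Lemma 4, $f_F=JF$ when $A\in\mathcal K_{\rho_0}$. The first bound then follows from $P(\mathcal K_{\rho_0}^c)\le N^{-20}$ and permutation symmetry.

By the divergence theorem, $\nabla f_F$ is a sum over the walls between the ordering chambers of $\mathbb R^n$. Consider the wall between $\sigma$ and $\sigma\tau_k$, on which the coordinates $i,j$ agree. It contributes $\pm p\,\partial_kF(\sigma)\nabla(b_j-b_i)$, where $p$ is $2^{-1/2}$ times the integral over the wall of the density of $b+\xi$. The weight $p$ vanishes outside $\mathcal C_k$. For fixed $i,j$, the weights sum to the density of $\xi_i-\xi_j$ at $b_j-b_i$, which is at most
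$$\frac{1+N^{-2}}{2\sqrt\pi\,\epsilon}\,e^{-\beta(b_j-b_i)^2/4}.\tag{12}$$

By the Cauchy–Schwarz inequality, the average of $|\nabla f_F|^2$ over the permutations of the rows is at most $N^7\sum_k\|\partial_kF\|^21_{\mathcal C_k}$. Let $\mathcal M$ be the union of the events $\mathcal C_k\cap\mathcal Z_{ijk}(\rho_0)$. Both $\mathcal G$ and $\mathcal M$ are permutation invariant, so Lemma 10 gives
$$\mathbb E[|\nabla f_F|^2;\mathcal G\setminus\mathcal M]\le2N^{-3}\hat{\mathcal E}(F).\tag{13}$$

On $\mathcal C_k\cap\mathcal Z_{ijk}(\rho_0)$, apply Lemma 4 to $A^*$. It shows that $|x|\le5\kappa$, and that only the wall between $\sigma_z$ and $\sigma_z\tau_k$ contributes. It also shows that $O_{ik}^2$ and $O_{i,k+1}^2$ equal $1/2+O(\kappa)$, and that
$$d_i-h_{ik}=\sum_{l\ne k,k+1}(\lambda_l-m_k)O_{il}^2=O(\kappa^2).$$
The same holds for row $j$. So near such a point,
$$b_j-b_i=S_{jj}-S_{ii}=2x+O(\kappa^2),\qquad S=\tfrac{\delta_k}2O(e_{k+1}e_{k+1}^T-e_ke_k^T)O^T.$$
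By (1), $|\nabla(b_j-b_i)|^2\le8|S|^2=4\delta_k^2$. With (12), this gives
$$\frac{\epsilon^2}2|\nabla f_F|^2\le e^{C\eta}\,\frac{\delta_k^2}{2\pi}\,e^{-2\beta x^2}(\partial_kF(\sigma_z))^2.$$
Since $x^2+y^2=R^2$, we have exactly $\mathbb E[e^{-2\beta x^2}|z]=e^{-\beta R^2}$. Also $\delta_k^2=4R^2(1+O(\kappa))$. By (11), the contribution of $\mathcal M$ to the energy is at most $e^{C\eta}\hat{\mathcal E}(F)$. Add (13) and use $\mathbb P(\mathcal G|O)\ge1-N^{-1}$. ∎

## VI. Application to the spectrum and the sample paths

In this section, we prove Theorem 1 and its corollary.

*Proof of Theorem 1.* Lemma 11 and the min-max principle give $\gamma_j\le e^{C\eta}\hat\gamma_j$ for $j<n!$. Since $\hat\gamma_j\le2\sum q_k$, these eigenvalues are at most $e^{-\beta/5}$.

Let $f$ lie in the span of the first $j+1$ eigenfunctions, with $j<n!$. By (8), $\|\bar f\|\ge(1-N^{-8})\|f\|$. So $f\mapsto\bar f$ is injective on this span. Lemma 9 and the min-max principle give $\hat\gamma_j\le e^{C\eta}\gamma_j$.

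The span of the first $n!+1$ eigenfunctions contains some $f\ne0$ with $\bar f=0$. For this $f$, (8) gives $\gamma_{n!}\ge N^{-104}$. ∎

*Proof of Corollary 2.* (a) For $\|g\|=1$,
$$\langle g,(1-tL)^{-1}g\rangle=\sup_f\big(2\langle g,f\rangle-\|f\|^2-t\mathcal E(f)\big),$$
and the maximizer satisfies $\|f\|^2+t\mathcal E(f)\le1$. The same formula, with $JF$ and $\hat{\mathcal E}(F)$, represents $J(1-t\hat L)^{-1}J^*$.

Use each maximizer as a competitor in the other problem, through $f\mapsto\bar f$ or $F\mapsto f_F$. By (8) and Lemmas 9 and 11, the two suprema differ by $O(\eta)$ when $t\ge N^{105}$ and $\eta\le1$. So the two self-adjoint operators differ by $O(\eta)$ in norm. Now apply the function $u\mapsto e^{1-1/u}$, which is a uniform limit on $[0,1]$ of polynomials vanishing at $0$. The transition probabilities of the label are the matrix entries of $J^*e^{tL}J$.

(b) By Aldous's spectral gap identity, proved in [12], $\hat\gamma_1$ equals the gap of the random walk on the path $\{1,\dots,n\}$ with edge rates $q_k$. So $\hat\gamma_1\ge2(1-\cos(\pi/n))\min q_k$. It remains to note that $q_k\ge n^{-\Gamma^2/(4b)}/C$, and that $e^{C\eta}\le\sqrt n$ for small $c$ and large $n$.

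(c) Wallis's product $\prod_{j\ge1}(1-(2j+1)^{-2})=\pi/4$ shows that $q_ke^{\beta/4}$ lies in $[1/4,1/\pi]$ and tends to $1/4$ as $\min(k,n-k)\to\infty$. The lower bound in (b) and the test function $k\mapsto\cos(\pi(k-\frac12)/n)$ give $\hat\gamma_1\sim\pi^2e^{-\beta/4}/(4n^2)$. ∎

*Remark:* The order $1/\log n$ is where the diagonal matrices cease to describe the process. Let $\mathcal W$ be the set of $H$ that are entrywise within $1/10$ of a stable equilibrium. Under Theorem 1, the proof of Lemma 6 gives $\mu(\mathcal W)\ge1-N^{-20}$.

Suppose instead that $\epsilon^2\log n\ge2\Gamma^2$. For $H\in\mathcal W$, pair the rows of ranks $(1,2),(3,4),\dots$, and rotate each pair in its own plane. The pairing is constant along the resulting torus, so these tori are equal or disjoint. On each torus, $\mu$ makes the angles independent. Each pair has $|d_i-d_j|<0.8$ with probability at least $e^{-\beta\Gamma^2}/C\ge n^{-1/2}/C$. Hence $\mu(\mathcal W)\le e^{-\sqrt n/C}$.

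## VII. Slow relaxation under strong noise

In this section, we prove Theorem 3. We show that a positive fraction of the diagonal entries condenses at one point, and that each of them is held there by a restoring force. Constants now depend on $\theta$.

Translate $\Lambda$ so that its trace is zero, and divide both $H$ and $a$ by $\theta n$. Then $\|H\|_{\rm op}\le1/(2\theta)$, and the entries of $a-d$ have variance $1/(\theta n)$. By (2), the law of $O$ given $a$ is proportional to $e^{\theta n\langle a,d\rangle}dO$; we denote its expectation by $E_a$. The density of $a$ is proportional to
$$e^{-\theta n|a|^2/2}\,\mathcal I(\mathrm{diag}\,a),\qquad\mathcal I(A)=\int e^{\mathrm{tr}(AO\Lambda O^T)}dO,\tag{14}$$
where $dO$ is the Haar probability measure.

**Fact 12** (Guionnet–Zeitouni [13]; see [14, Theorem 2.1])**.** *Let $A_n,B_n$ be real diagonal matrices with bounded norms and convergent spectral measures, the limit for $B_n$ having finite logarithmic energy. Then*
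$$\frac1{n^2}\log\int_{O(n)}e^{\frac n2\mathrm{tr}(A_nOB_nO^T)}dO\quad\text{and}\quad\frac1{2n^2}\log\int_{U(n)}e^{n\,\mathrm{tr}(A_nUB_nU^*)}dU$$
*converge to the same limit.*

Take $A_n=2A$ and $B_n=\Lambda/n$. Since the $\lambda_k$ are equally spaced, the determinant in the Harish-Chandra–Itzykson–Zuber formula is a Vandermonde determinant. The unitary integral therefore equals $\prod_{i<j}\sinh(\alpha_i-\alpha_j)/(\alpha_i-\alpha_j)$. Passing to subsequences, we obtain, uniformly for bounded $\|A\|_{\rm op}$,
$$\log\mathcal I(A)=\frac{n^2}4\iint s(x-y)\,d\nu_A(x)\,d\nu_A(y)+o(n^2),\qquad s(x)=\log\frac{\sinh x}x,\tag{15}$$
where $\nu_A$ is the spectral measure of $A$.

Put $B=1+1/(2\theta)$. For probability measures $\nu$ on $[-B,B]$, define
$$\mathcal F(\nu)=\frac14\iint s(x-y)\,d\nu\,d\nu-\frac\theta2\int x^2d\nu.$$
The product formula for $\sinh$ gives
$$s(x)=\int_0^\infty\frac{2(1-\cos tx)}{t(e^{\pi t}-1)}\,dt.$$
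So the double integral is strictly concave on compactly supported probability measures, and $\mathcal F$ has a unique maximizer $\nu_*$.

A Gaussian tail bound gives $a\in[-B,B]^n$ outside an event of exponentially small probability. By (14), (15) and Laplace's principle, the empirical measure of $a$ also lies in any given weak neighborhood of $\nu_*$ outside such an event. Put
$$W(x)=\frac12\int s(x-y)\,d\nu_*(y)-\frac\theta2x^2,\qquad x_+=\max\mathrm{supp}\,\nu_*.$$

**Lemma 13.** *There are $c_1,t_0\in(0,1)$ such that*
$$W(x_++t)\le W(x_+)-c_1\theta t^2/2\qquad(|t|\le t_0).\tag{16}$$
*The point $x_+$ is an atom of mass $w\in(0,1)$, and no other point of the support lies within $t_0$ of it.*

*Proof.* By the first variation of $\mathcal F$, the support consists of maximizers of $W$ on $[-B,B]$. Since $|s'|<1$, they lie in $[-1/(2\theta),1/(2\theta)]$. If the support were a single point, then $W''=1/6-\theta>0$ there, which is impossible.

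For $x>0$ we have $s'''(x)=2\cosh x/\sinh^3x-2/x^3<0$, by the classical inequality $(\sinh x/x)^3>\cosh x$. Hence $W'''(x_+)<0$. At a local maximum this forces $W''(x_+)<0$, and all the claims follow. ∎

Formula (15) is too coarse to detect the displacement of a single entry. We recover the force on a single entry from the identity (1).

**Lemma 14.** *There is $u_0\in(0,t_0)$ with the following property. Let $a=a^{(n)}\in[-B,B]^n$ have empirical measure tending to $\nu_*$, and let $a_1\to x_+-u$ with $0\le u\le u_0$. Then $\liminf\,(E_ad_1-a_1)\ge c_1u/2$.*

*Proof.* Choose a set $I\ni1$ of $m\sim wn$ indices such that $a_j\to x_+$ uniformly over $j\in I\setminus\{1\}$. Let $Y$ be the principal submatrix of $H-x_+$ on $I$.

Let $X$ be a symmetric matrix supported on $I$, with $\|X\|_{\rm op}\le t_0$. Up to $o(1)$, the spectral measure of $\mathrm{diag}(a)+X$ is obtained from $\nu_*$ by spreading the atom at $x_+$ over the spectrum of the $m$-by-$m$ matrix $x_++X$. By (15), concavity and (16), uniformly in $X$,
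$$\log E_ae^{\theta n\,\mathrm{tr}(XY)}\le\tfrac12(1-c_1)\theta n|X|^2+o(n^2).\tag{17}$$
Take $X$ to be $\pm t$ times the identity on $I$ and use Jensen's inequality. Letting $n\to\infty$ and then $t\to0$ gives $E_a\mathrm{tr}\,Y=o(n)$.

Next, exponentiate (17) and integrate over $\|X\|_{\rm op}\le t_0$ against the Gaussian probability measure proportional to $e^{-\theta n|X|^2/(2t)}$. Completing the square shifts $X$ by $tY$. For small fixed $t$, the shifted Gaussian satisfies the norm constraint with probability at least $1/2$. Thus
$$\tfrac12E_ae^{t\theta n|Y|^2/2}\le\big(1-t(1-c_1)\big)^{-m(m+1)/4}e^{o(n^2)}.$$
By Jensen's inequality and the same two limits,
$$\frac{2\theta n}{m^2}E_a|Y|^2\le1-c_1+o(1).\tag{18}$$

For $j\in I\setminus\{1\}$, the field $X_{1j}$ acts on $Y$ by conjugation. So (1) applies to $S=Y$ and to $S=Y^2$, and integration by parts gives
$$E_a[S_{jj}-S_{11}]=2\theta n(a_j-a_1)E_a[Y_{1j}S_{1j}].$$
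Summing over $j$ and dividing by $m$,
$$\frac1mE_a\mathrm{tr}\,S-E_aS_{11}=\frac{2\theta n}m\,u\,E_a\sum_{j\ne1}Y_{1j}S_{1j}+o(1).$$
For $S=Y^2$, this gives $E_a(Y^2)_{11}\le m^{-1}E_a|Y|^2+Cu+o(1)$. For $S=Y$, it then gives, with (18),
$$-E_aY_{11}\le u(1-c_1+Cu)+o(1).$$
Since $E_ad_1-a_1=E_aY_{11}+u+o(1)$, it suffices to take $u_0\le c_1/(2C)$. ∎

*Proof of Theorem 3.* Given $a_2,\dots,a_n$, the logarithmic derivative of the density of $a_1$ is $\theta n(E_ad_1-a_1)$. By Lemma 14 and compactness, there is a neighborhood $\mathcal N$ of $\nu_*$ with the following property for large $n$. If $a_2,\dots,a_n$ lie in $[-B,B]$ and have empirical measure in $\mathcal N$, then this derivative is at least $\theta nc_1u_0/20$ whenever $x_+-a_1\in[0.2u_0,u_0]$.

The condition on $a_2,\dots,a_n$ fails with exponentially small probability. When it holds, the density on $x_+-a_1\in[0.6u_0,u_0]$ is exponentially smaller than on $x_+-a_1\in[0.2u_0,0.4u_0]$. So the first of these events has exponentially small probability. Since $a_1-d_1$ has variance $1/(\theta n)$, there is $c_2>0$ such that, for large $n$,
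$$\mu\big(x_+-d_1\in[0.7u_0,0.9u_0]\big)\le e^{-c_2n}.$$

Let $f$ be the function of $d_1$ that equals $0$ below $x_+-0.9u_0$, equals $1$ above $x_+-0.7u_0$, and is linear in between. Then $\mathcal E(f)\le Cne^{-c_2n}$. By exchangeability, the law of $d_1$ tends to $\nu_*$, so $\mathrm{Var}_\mu(f)\to w(1-w)>0$. The theorem follows from $\gamma_1\le\mathcal E(f)/\mathrm{Var}_\mu(f)$. ∎

## References

[1] X. Chen, "Adjacency criterion for gradient flow with multiple local maxima," arXiv:1412.6731.

[2] R. W. Brockett, "Modeling the transient behavior of stochastic gradient algorithms," *Proc. IEEE Conference on Decision and Control*, 2011.

[3] A. Bovier, M. Eckhoff, V. Gayrard and M. Klein, "Metastability in reversible diffusion processes I," *J. Eur. Math. Soc.* 6, 2004. Part II, by Bovier, Gayrard and Klein, *ibid.* 7, 2005.

[4] L. Michel, "About small eigenvalues of Witten Laplacian," arXiv:1702.01837.

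[5] G. Di Gesù and D. Le Peutrec, "Small noise spectral gap asymptotics for a large system of nonlinear diffusions," arXiv:1506.04434.

[6] M. Brooks and G. Di Gesù, "Sharp tunneling estimates for a double-well model in infinite dimension," arXiv:1911.03187.

[7] Á. Capel, M. Castrillón-López, S. Iblisdir, A. Lucia, P. Páez-Velasco and D. Pérez-García, "Rapid mixing for Gibbs measures in Riemannian manifolds," arXiv:2606.13453.

[8] R. Gheissari, C. Grant and T. Yu, "Mixing times of Langevin dynamics for spiked matrix models," arXiv:2604.20008.

[9] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.* 276, 2019.

[10] C. Davis, "All convex invariant functions of Hermitian matrices," *Arch. Math.* 8, 1957.

[11] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[12] P. Caputo, T. M. Liggett and T. Richthammer, "Proof of Aldous' spectral gap conjecture," *J. Amer. Math. Soc.* 23, 2010.

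[13] A. Guionnet and O. Zeitouni, "Large deviations asymptotics for spherical integrals," *J. Funct. Anal.* 188, 2002; addendum, *ibid.* 216, 2004.

[14] S. Belinschi, A. Guionnet and J. Huang, "Large deviation principles via spherical integrals," arXiv:2004.07117.
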